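# The Price of Evolving Reliability in Truth Discovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sources that report on an evolving truth evolve themselves, and an aggregator must follow their reliability without seeing the truth. We determine how much accuracy this costs. We assume independent Gaussian errors, $n$ objects reported by every source, and precisions that change by at most a factor $\kappa$ per timestamp. The price $R_n(\kappa)$ is the minimax ratio between the mean squared error at a given timestamp and that of an oracle that knows all precisions. It is taken in the limit of a long stream in which every source holds a vanishing share of the total precision. For one object we prove

$$R_1(\kappa)=(1+o(1))\,\frac{\sqrt\kappa\,\ln\kappa}{\pi}\qquad(\kappa\to\infty).$$

The lower bound covers all algorithms, and the matching algorithm reads only twelve timestamps. In contrast, every weighted average whose weights are fixed before the current reports arrive pays at least $\kappa^2/4$. This includes DynaTD (Li et al., KDD 2015) with any decay and smoothing factors. For two objects the price is $(\frac12+o(1))\ln\kappa$. For fixed $n$ and $\kappa\to1$, we determine $R_n(\kappa)-1$ within a factor $1.47$; its order is $(\ln\kappa/n)^{2/3}$.

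**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—Data mining

## 1. INTRODUCTION

Weather services, stock feeds and flight trackers report on the same quantities day after day, and they disagree. Truth discovery resolves the disagreement by learning how reliable each source is. Li et al. [9] observed that in such streams the reliabilities move along with the truths. Their method, DynaTD, discounts old errors by a decay factor and reuses its previous answer through a smoothing factor.

Their convergence theorem, with rate $T^{-1/2}$, concerns reliabilities that stay fixed. It leaves open what can be achieved when reliabilities evolve, and whether discounting is the right response. To make this a precise question, we limit only the speed of change: a precision may move by a factor $\kappa$ per timestamp. Different sources may have arbitrarily different precisions.

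We assume independent Gaussian errors and complete reports. We measure the worst-case ratio $R_n(\kappa)$ to the oracle's error, for long streams in which no source dominates (Section 3.1). Our contributions are the following.

- **One object.** For every $\kappa>1$, we prove $R_1(\kappa)\ge\frac{\kappa\ln\kappa}{\pi(\sqrt\kappa+2)}$. This holds even if all past truths are revealed and the truth barely moves. A new algorithm matches the bound, including the constant $1/\pi$, as $\kappa\to\infty$ (Theorem 4.5).
- **Weights computed from the past.** Such weights have worst-case ratio at least $(\kappa+\kappa^{-1})^2/4$ for every $n$ (Theorem 4.6). No tuning of DynaTD brings it near the optimum under fast drift.
- **Two objects.** The price falls to $(\frac12+o(1))\ln\kappa$ as $\kappa\to\infty$ (Theorem 4.7).
- **Slow drift.** For fixed $n$ and $\kappa\to1$, the excess $R_n(\kappa)-1$ lies between $1.29$ and $1.89$ times $(\ln\kappa/n)^{2/3}$ (Theorem 4.8). The upper bound uses exponentially decayed weights inside our algorithm, so in this regime decay is close to optimal.

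The results are theoretical, and we report no experiments. Our algorithm needs to know $\kappa$, and it takes time quadratic in the number of sources. The number of sources it needs depends on $\kappa$, and we do not optimize this number.

Section 2 gives the intuition. Section 3 defines the task and the algorithm, and Section 4 contains the proofs. Sections 5 and 6 discuss related work and conclude.

## 2. OBSERVATIONS

Two effects produce the price for one object. This section is informal, and no proof relies on it.

**Hidden Recoveries.** Let a crowd of equally reliable sources lose a factor $\kappa$ in precision, while a small fraction $\epsilon$ of them gain that factor. In suitable units, the standard deviations are now $\kappa$ and $1$. The recovering sources give the oracle information $\epsilon$ per source.

However, a fraction $1/\kappa$ of the crowd lands near the truth by chance. An algorithm therefore extracts only about $\epsilon^2\kappa$ from the recovering sources, and $\kappa^{-2}$ from the crowd. At $\epsilon=\kappa^{-3/2}$ it loses a factor $\sqrt\kappa$.

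**Hidden History.** A single error does not show how reliable a source was one timestamp ago. That reliability may lie on any of about $\ln\kappa$ scales, and sources on one scale mask those on the next. This multiplies the loss by $\ln\kappa$. Our upper bound shows that using more timestamps in this way gains the adversary nothing to leading order.

## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** At timestamp $t\le T$, source $s\le S$ reports

$$v^s_t=v^*_t+e^s_t\in\mathbb R^n,\qquad e^s_t\sim N(0,w_{s,t}^{-1}I_n).$$

The errors are independent, and the truths $v_t^*$ are arbitrary. This is the error model of [9], with weights that depend on time. Fix $\kappa>1$ and write $\Lambda=\ln\kappa$. Each source's precision path must be *admissible*, meaning

$$\kappa^{-1}\le w_{s,t}/w_{s,t-1}\le\kappa .$$

**Output.** An algorithm sees all reports and returns an estimate $\hat v$ of $v_T^*$. With $W=\sum_s w_{s,T}$, the oracle's precision-weighted average has mean squared error $n/W$.

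**Task Definition.** An instance is *$N$-balanced* if $w_{s,T}\le W/N$ for all $s$. Define

$$R_n(\kappa;N,T)=\inf_{\hat v}\ \sup\ \frac Wn\,\mathbb E\|\hat v-v_T^*\|^2,\qquad R_n(\kappa)=\inf_{N,T}R_n(\kappa;N,T).$$

The supremum ranges over all $N$-balanced instances, with any number of sources. The first quantity is nonincreasing in $N$, and also in $T$, since old data can be ignored. Thus a lower bound on $R_n(\kappa)$ holds for every $N$ and $T$.

**Rescaled Errors.** For a single source, put

$$x=e_T,\qquad y=\kappa^{-1/2}e_{T-1},\qquad z=\kappa^{-1}e_{T-2}.$$

Let $\sigma,\tau,\rho$ be the standard deviations of their coordinates. Then $w_T=\sigma^{-2}$, and admissibility over these timestamps says exactly that

$$1\le\sigma/\tau\le\kappa,\qquad 1\le\tau/\rho\le\kappa. \tag{1}$$

### 3.2 Proposed Method

**Scores.** Let $nk\ge3$. A *score of depth $k$* is a function $\psi(e)=\omega(e)\,x$ of a source's last $k$ errors $e\in\mathbb R^{nk}\setminus\{0\}$. The scalar weight $\omega$ must be $C^2$, homogeneous of degree $-2$, and a function of the norms $\|e_t\|$ alone. The *efficiency* of $\psi$ is

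$$\mathcal E(\psi)=\inf_{\text{admissible paths}}\ \frac{\mathbb E\left[2w_T\,x\cdot\psi-\|\psi\|^2\right]}{n\,w_T}. \tag{2}$$

**Algorithm Flow.** Algorithm 1 replaces the unknown errors by residuals against a rough pilot estimate, and then takes one Newton step. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.

> **Algorithm 1: Pilot and Correction**
>
> **Input:** the last $k+9$ timestamps, a score $\psi$ of depth $k$, and parameters $N,L$.
>
> 1. Represent each source by its reports on the first object at the nine oldest of these timestamps. For $s\ne r$, let $d_{sr}$ be the inverse squared distance between the two vectors. Put $d_{rr}=0$.
> 2. Choose $r$ to maximize $\sum_sd_{sr}$. Call the maximum $\hat W$, and put $\alpha_s=d_{sr}/\hat W$.
> 3. At each of the last $k$ timestamps, compute $\tilde v_t=\sum_s\alpha_sv_t^s$. Collect the residuals $v_t^s-\tilde v_t$ in $\hat e_s\in\mathbb R^{nk}$.
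> 4. Put $\eta=N^{1/4}\hat W^{-1/2}$ and $\phi(e)=\psi(e)\vartheta(\|e\|/\eta)$. Compute $G=\sum_s\phi(\hat e_s)$ and $H=\frac1n\sum_s\operatorname{div}_x\phi(\hat e_s)$.
> 5. **Return** the projection of $\tilde v_T+G/H$ onto the ball of radius $L\hat W^{-1/2}$ around $\tilde v_T$. If $H=0$, return $\tilde v_T$.

**A Score for One Object.** Fix $0<a<\pi$ and $0<\epsilon\le\frac12$ with $a(1+5\epsilon)<\pi$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\epsilon,1+\epsilon]$ and $0$ outside $[-2\epsilon,1+2\epsilon]$. On the latter interval, the function

$$Q(p)=a\tan\frac{a(p+3\epsilon)}2$$

is positive and bounded, and satisfies $Q'=(a^2+Q^2)/2$. With $\ell=\kappa/\Lambda$, define

$$h_c(u)=\frac u{u^2+c^2},\qquad q(u)=\frac{u\,\zeta(u^2/4\ell^2)}{\sqrt{1+u^2}},$$

$$B(p,u)=\frac a{\sqrt\kappa}h_1(u)+Q(p)h_\kappa(u)+\frac{4Q(1)}\kappa q(u).$$

The first term of $B$ serves recovering sources and the second serves failing ones. The third is a truncated median score for the sources in between. Our score has depth three:

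$$\psi=\frac{\zeta(P)\,\zeta(u^2/\kappa^4)}{\Lambda|y|}\,B(P,u),\qquad u=\frac x{|y|},\quad P=\log_\kappa\left|\frac yz\right|. \tag{3}$$

It is extended by zero outside its support. That support is a cone meeting the planes $y=0$ and $z=0$ only at the origin, so $\omega=\psi/x$ is smooth away from the origin.

We will use the identity

$$\int_{\mathbb R}h_c(u)h_{c'}(u)\,du=\frac\pi{c+c'}. \tag{4}$$

## 4. THEORETICAL ANALYSIS

We first prove two lemmas for the lower bounds and two for the algorithm. The theorems follow from them.

### 4.1 Information Bounds

We use the van Trees inequality [6] in the following form. Consider a smooth location family in $\mathbb R^n$ whose Fisher information has trace $\mathcal I$. Give the parameter a smooth, compactly supported prior whose Fisher information has trace $I_0<\infty$. Then every estimator has Bayes mean squared error at least $n^2/(\mathcal I+I_0)$.

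**LEMMA 4.1.** *Let $\mu$ be a finite nonzero measure on admissible paths $(w_{T-k},\dots,w_T)$ with a common first value, supported in a compact subset of $(0,\infty)^{k+1}$. Let $f$ be the $\mu$-mixture of the densities of the last $k$ errors, and let $I(\mu)=\int\|\nabla_xf\|^2/f$. Then*

$$R_n(\kappa)\ge \frac{n\int w_T\,d\mu}{I(\mu)}.$$

*The bound also holds if the past truths are known to be $0$ and $v_T^*$ lies in an arbitrarily small fixed ball around $0$.*

PROOF. Normalize $\mu$. By monotonicity we may assume $T>k$. Draw $S$ paths independently from $\mu$, and extend them constantly into the past. For large $S$, every resulting instance is $N$-balanced.

Set the past truths to $0$, and give $v_T^*$ a prior on the ball with $I_0<\infty$. If an algorithm has ratio at most $R$, then

$$nR\,\mathbb E[1/W]\ge\frac{n^2}{SI(\mu)+I_0}.$$

By the law of large numbers and bounded convergence, $S\,\mathbb E[1/W]\to1/\int w_T\,d\mu$. Let $S\to\infty$. ∎

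For a continuous $g\ge0$ on $[0,1]$, define the decreasing function

$$F_g(r)=\int_0^1g(p)\exp(-r^2\kappa^{-2p}/2)\,dp.$$

**LEMMA 4.2.** *Let $b,g\ge0$ be continuous, and suppose $D(p)=\int_p^1b$ is positive for $p<1$. Then*

$$\int_0^\infty\frac{(rF_g'(r))^2}{F_b(r)}\,\frac{dr}r\le\frac1\Lambda\int_0^1\frac{g^2}D\,dp.$$

PROOF. Let $K_r(p)=r^2\kappa^{-2p}\exp(-r^2\kappa^{-2p}/2)$. Then $-rF_g'(r)=\int gK_r\,dp$. Integration by parts gives

$$F_b(r)=D(0)e^{-r^2/2}+\Lambda\int DK_r\,dp\ \ge\ \Lambda\int DK_r\,dp.$$

By Cauchy–Schwarz, $(rF_g')^2/F_b\le\Lambda^{-1}\int(g^2/D)K_r\,dp$. Now integrate in $r$, using $\int_0^\infty K_r(p)\,dr/r=1$. ∎

### 4.2 Guarantee for Algorithm 1

The algorithm is scale equivariant, so we assume $W=1$. Write $w_s=w_{s,T}$, so that $w_s\le1/N$, and take $N\ge2$. In this subsection, $C$ denotes constants that depend only on $n,k,\kappa,\psi,\vartheta$. On the timestamps used, every $w_{s,t}$ is within a factor $C$ of $w_s$.

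Let $e_s\in\mathbb R^{nk}$ be the last $k$ errors of source $s$. Let $\delta=\sum_s\alpha_se_s$ be the error of the pilot, so that $\hat e_s=e_s-\delta$.

**LEMMA 4.3.** *The moments $\mathbb E\hat W^4$, $\mathbb E\hat W^{-12}$ and $\mathbb E\|\delta\|^3$ are at most $C$.*

PROOF. Let $\xi_s\in\mathbb R^9$ be the errors used in step 1, so that $d_{sr}=\|\xi_s-\xi_r\|^{-2}$. The density of $\xi_s$ is at most $Cw_s^{9/2}$. Hence $\mathbb E[d_{sr}^j\mid\xi_r]\le Cw_s^j$ for $1\le j\le4$. By symmetry, $\mathbb Ed_{sr}^4\le C\min(w_s,w_r)^4$.

Put $X_{sr}=d_{sr}^2/w_s$ and $Y=\max_r\sum_sX_{sr}$. Given $\xi_r$, the variables $X_{sr}$ are independent and their means sum to at most $C$. Also $\mathbb EX_{sr}^2\le Cw_sw_r$. Bounding the largest squared deviation from the conditional mean by the sum over $r$ gives

$$\mathbb EY^2\le C+C\sum_{r,s}w_sw_r\le C.$$

Cauchy–Schwarz gives $\hat W^2\le Y$, which proves the first bound.

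Let $r_0$ maximize $w_s$. Since $\sum_{s\ne r_0}w_s\ge\frac12$, Cauchy–Schwarz also gives

$$\frac1{\hat W}\le\frac1{\sum_sd_{sr_0}}\le4\sum_sw_s^2\|\xi_s-\xi_{r_0}\|^2.$$

The $s$-th term has $L^{12}$ norm at most $Cw_s$. Minkowski's inequality proves the second bound.

Given all the $\xi_s$, the vector $\delta$ is centered Gaussian. Its coordinate variances are at most $C\sum_s\alpha_s^2/w_s\le CY/\hat W^2$. By Hölder's inequality,

$$\mathbb E\|\delta\|^3\le C(\mathbb EY^2)^{3/4}(\mathbb E\hat W^{-12})^{1/4}\le C.\qquad∎$$

**LEMMA 4.4.** *Let $\psi$ be a score of depth $k$ with $\mathcal E=\mathcal E(\psi)>0$. For each $\varepsilon>0$ there are $L$ and $N$ such that Algorithm 1 has ratio at most $1/\mathcal E+\varepsilon$ on every $N$-balanced instance with $T\ge k+9$. In particular, $R_n(\kappa)\le1/\mathcal E$.*

PROOF. Let $x_s$ and $\delta_x$ be the time-$T$ parts of $e_s$ and $\delta$. Define

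$$Z=\sum_s\psi(e_s),\qquad J=\frac1n\sum_sw_s\,\mathbb E[x_s\cdot\psi(e_s)].$$

The summands of $Z$ are independent and centered. By (2), $\mathbb E\|Z\|^2\le n(2J-\mathcal E)$. Since $x\cdot\psi$ is bounded, we obtain

$$\mathcal E/2\le J\le C,\qquad \mathbb E\|Z/J\|^2\le n/\mathcal E. \tag{5}$$

We show that, uniformly over instances as $N\to\infty$,

$$\delta_x+G/H=Z/J+o_P(1). \tag{6}$$

By Lemma 4.3, $\delta=O_P(1)$, and $N^{1/5}\le\eta\le N^{1/3}$ with probability tending to one. In the next three estimates we condition on the $\xi_s$, with $\eta$ in this range. The $e_s$ are independent of this conditioning.

Homogeneity gives $\|\nabla^j\phi(e)\|\le C(\|e\|+\eta)^{-1-j}$ for $j\le2$. Integrating over three coordinates of $e_s$ gives

$$\mathbb E\|e_s\|^{-2}\le Cw_s,\qquad \mathbb E\big[\|e_s\|^{-2};\ \|e_s\|\le2\eta\big]\le C\eta w_s^{3/2}.$$

*Values.* We have

$$\sum_s\mathbb E\|\phi(e_s)-\psi(e_s)\|^2\le C\eta N^{-1/2}=o(1). \tag{7}$$

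The differences are independent and centered, so $\sum_s\phi(e_s)=Z+o_P(1)$.

*First derivatives.* Each entry of $\sum_s\nabla\phi(e_s)$ has variance at most $C\eta^{-2}\sum_s\mathbb E\|e_s\|^{-2}=o(1)$.

To find the mean, integrate by parts against the Gaussian density. The component $\phi_o$ is odd in $x_o$, and $\phi$ treats the objects symmetrically. So the mean matrix is $J'I_n$ in the $x$-columns and zero elsewhere, where $J'$ is $J$ with $\phi$ in place of $\psi$. By (7) and Cauchy–Schwarz, $J'=J+o(1)$.

*Second derivatives.* We have

$$\sum_s\sup_{\|b\|\le\eta/2}\|\nabla^2\phi(e_s-b)\|\le\frac C\eta\sum_s\|e_s\|^{-2}=o_P(1).$$

Since $\|\delta\|\le\eta/2$ with probability tending to one, Taylor's theorem gives $G=Z-J\delta_x+o_P(1)$ and $H=J+o_P(1)$. Together with (5), this proves (6).

It remains to pass to expectations. If $v_T^*$ is outside the ball of step 5, the error is at most $2\|\delta\|$. This case contributes at most $4\,\mathbb E[\|\delta\|^2;\ \|\delta\|^2\hat W>L^2]$. By Lemma 4.3, that is uniformly small for large $L$.

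Fix such an $L$. If $v_T^*$ is inside the ball, projection cannot increase the error. The error is then at most both $\|Z/J+o_P(1)\|$ and $2L\hat W^{-1/2}$. The square of the second bound is uniformly integrable by Lemma 4.3. By (5), this case contributes at most $n/\mathcal E+o(1)$. ∎

### 4.3 The Price for One Object

**THEOREM 4.5.** *For every $\kappa>1$,*

$$R_1(\kappa)\ge\frac{\kappa\ln\kappa}{\pi(\sqrt\kappa+2)}.$$

*As $\kappa\to\infty$, we have $R_1(\kappa)=(1+o(1))\sqrt\kappa\ln\kappa/\pi$. The upper bound is approached by Algorithm 1 with the scores (3).*

PROOF. **Lower bound.** Let

$$D(p)=\cos^2(\pi p/2),\qquad b=-D',\qquad g=\pi D.$$

Then $\int_0^1b^2/D=\int_0^1g^2/D=\pi^2/2$ and $\int_0^1g=\pi/2$.

All paths have $\rho=1$ and $\tau=\kappa^p$ for some $p\in[0,1]$. The measure $\mu$ has two parts, both satisfying (1):

- *failing* sources, with $\sigma=\kappa\tau$ and mass $2\pi\sigma\tau\,b(p)\,dp$;
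- *recovering* sources, with $\sigma=\tau$ and mass $2\pi\sigma\tau\,\kappa^{-1/2}g(p)\,dp$.

The recovering sources alone give

$$\int w_T\,d\mu\ge\pi^2/\sqrt\kappa. \tag{8}$$

Rescaling $e_{T-1}$ to $y$ does not change $I(\mu)$. The mixture density of $(x,y)$ is

$$f=F_b(r_1)+\kappa^{-1/2}F_g(r_2),\qquad r_1^2=x^2/\kappa^2+y^2,\quad r_2^2=x^2+y^2.$$

Since $r_1\le r_2$, we have $f\ge F_b(r_1)\ge F_b(r_2)$.

For $\beta\in\{b,g\}$, put $\Phi_\beta(r)=|rF_\beta'(r)|/\sqrt{F_b(r)}$. By Lemma 4.2, both functions have squared norm at most $\pi^2/(2\Lambda)$ in $L^2(dr/r)$. With $x=u|y|$,

$$\frac{|\partial_xf|}{\sqrt f}\le\frac{|h_\kappa(u)|\,\Phi_b(r_1)+\kappa^{-1/2}|h_1(u)|\,\Phi_g(r_2)}{|y|}.$$

For fixed $u$, both $r_1$ and $r_2$ are constant multiples of $|y|$, and $dy/|y|$ is invariant under dilation. Use $dx\,dy=|y|\,du\,dy$, apply Minkowski's inequality in $y$ on each half-line, and then apply (4):

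$$I(\mu)\le\frac{\pi^2}\Lambda\int_{\mathbb R}\big(h_\kappa+\kappa^{-1/2}h_1\big)^2du=\frac{\pi^3}{\kappa\Lambda}\Big(1+\frac{2\sqrt\kappa}{1+\kappa}\Big)\le\frac{\pi^3}{\kappa\Lambda}\Big(1+\frac2{\sqrt\kappa}\Big).$$

Lemma 4.1 and (8) give the lower bound.

**Upper bound.** Fix $a$ and $\epsilon$, and let $\psi$ be the score (3). For an admissible path, put

$$m=\sigma/\tau\in[1,\kappa],\qquad p=\log_\kappa(\tau/\rho)\in[0,1].$$

All $o(1)$ terms below are uniform in $m$ and $p$ as $\kappa\to\infty$. We bound the two terms of (2) separately.

*The quadratic term.* We have $\int q^2\le6\ell=o(\kappa)$. Hence (4) gives, uniformly for $t\in[-2\epsilon,1+2\epsilon]$,

$$\int B(t,u)^2du=\frac\pi{2\kappa}\big(a^2+Q(t)^2+o(1)\big)=\frac\pi\kappa\big(Q'(t)+o(1)\big).$$

Bound the density of $x$ by $1/(\sqrt{2\pi}\sigma)$ and integrate out $x$. Then substitute $|y|=|z|\kappa^t$, so that $d|y|/|y|=\Lambda\,dt$. This gives

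$$\mathbb E\psi^2\le\frac1{\kappa\Lambda\sigma\tau}\int_{-2\epsilon}^{1+2\epsilon}\big(Q'(t)+o(1)\big)\,\mathbb E\exp\Big(-\frac{z^2\kappa^{2t}}{2\tau^2}\Big)\,dt.$$

The inner expectation equals $(1+\kappa^{2(t-p)})^{-1/2}$, which is at most $\min(1,\kappa^{p-t})$. Therefore

$$\mathbb E\psi^2\le\frac{Q(p)-Q(-2\epsilon)+o(1)}{\kappa\Lambda\sigma\tau}. \tag{9}$$

*The linear term.* Write $u=mC_1$ and $P=p+\log_\kappa|C_2|$, where $C_1$ and $C_2$ are standard Cauchy variables. They need not be independent. Let $\mathcal G$ be the event that $|u|\le\kappa^2$ and $\Lambda^{-2}\le|C_2|\le\Lambda^2$. Then $\Pr(\mathcal G^c)\le3/\Lambda^2$.

For large $\kappa$, both cutoffs in (3) equal $1$ on $\mathcal G$, and $Q(P)=Q(p)+o(1)$ there. All three terms of $uB(P,u)$ are nonnegative on the support of $\psi$. Thus

$$\frac2{\sigma^2}\mathbb E[x\psi]\ge\frac2{\sigma^2\Lambda}\mathbb E[uB(P,u);\mathcal G].$$

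We estimate the three contributions using $0\le uh_c(u)\le1$ and $\mathbb E[uh_c(u)]=m/(m+c)$.

1. Since $m\ge1$, we have $\mathbb E[uh_1;\mathcal G]\ge\frac12-o(1)$. The first term contributes at least $(a-o(1))/(\sigma^2\sqrt\kappa\Lambda)$.
2. If $m\ge\ell$, then $\mathbb E[uh_\kappa;\mathcal G]\ge\frac m{2\kappa}-\frac3{\Lambda^2}\ge\frac m{2\kappa}(1-6/\Lambda)$. The second term contributes at least $(Q(p)-o(1))/(\kappa\Lambda\sigma\tau)$.
3. If $m<\ell$, then $uq(u)\ge m/\sqrt2$ whenever $1\le|C_1|\le2$. This event has probability greater than $1/5$, so $\mathbb E[uq;\mathcal G]\ge m/8$ for large $\kappa$. The third term contributes at least $Q(1)/(\kappa\Lambda\sigma\tau)$, and $Q(1)\ge Q(p)$.

In either case, subtracting (9) leaves

$$\frac2{\sigma^2}\mathbb E[x\psi]-\mathbb E\psi^2\ge\frac{a-o(1)}{\sigma^2\sqrt\kappa\Lambda}+\frac{Q(-2\epsilon)-o(1)}{\kappa\Lambda\sigma\tau}.$$

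The last term is positive for large $\kappa$. Hence $\mathcal E(\psi)\ge(a-o(1))/(\sqrt\kappa\Lambda)$. Apply Lemma 4.4, and then let $a\uparrow\pi$ with $\epsilon\downarrow0$. ∎

### 4.4 Weights Computed from the Past

DynaTD aggregates first and updates its weights afterwards [9, Algorithm 1]. With any decay and smoothing factors, its output has the form

$$\hat v=\alpha_0v^0+\sum_s\alpha_sv_T^s,\qquad \alpha_0+\sum_s\alpha_s=1, \tag{10}$$

where $v^0$ and all coefficients are determined before timestamp $T$. The next bound adapts the classical worst case for approximate weights [13].

**THEOREM 4.6.** *For all $n$, $N$ and $T\ge2$, every rule of the form (10) has worst-case ratio at least $(\kappa+\kappa^{-1})^2/4$.*

PROOF. Before $T$, let all precisions be $1$ and all truths be $0$. At $T$, give each source precision $\kappa$ or $1/\kappa$, independently and with equal probability. Let $v_T^*=\pm c(1,\dots,1)$ with a random sign, for a fixed $c>0$.

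Each source has mean precision and mean variance equal to $M=(\kappa+\kappa^{-1})/2$. Given the past, the mean squared error per object is at least

$$\alpha_0^2c^2+M\sum_s\alpha_s^2\ \ge\ \alpha_0^2c^2+\frac{M(1-\alpha_0)^2}S\ \ge\ \frac1{c^{-2}+S/M}.$$

Also $S\,\mathbb E[1/W]\to1/M$. Letting $S\to\infty$ as in Lemma 4.1 gives ratio at least $M^2$. ∎

### 4.5 The Price for Two Objects

**THEOREM 4.7.** *For every $\kappa>1$, we have $R_2(\kappa)\ge\frac12\ln\kappa$. As $\kappa\to\infty$, we have $R_2(\kappa)=(\frac12+o(1))\ln\kappa$.*

PROOF. For the lower bound, take $\tau=1$ and $\sigma=\kappa^p$, with mass $2\pi\sigma^2b(p)\,dp$, where $b=2(1-p)$. Then $f=F_b(\|x\|)$ and $2\int w_T\,d\mu=4\pi$. Since $b^2/D=4$, polar coordinates and Lemma 4.2 give $I(\mu)\le8\pi/\Lambda$. Apply Lemma 4.1.

For the upper bound, redefine $Q(t)=2/(1+3\epsilon-t)$, so that $Q^2=2Q'$. Use the depth-two score

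$$\psi=\frac{\zeta(P)Q(P)}\Lambda\,\frac x{\|x\|^2},\qquad P=\log_\kappa\frac{\|x\|}{\|y\|}.$$

Put $p=\log_\kappa(\sigma/\tau)\in[0,1]$. The law of $\Lambda(P-p)$ is fixed, so $\mathbb E[x\cdot\psi]=(Q(p)+o(1))/\Lambda$, uniformly in $p$. Polar coordinates and the substitution $\|x\|=\|y\|\kappa^t$ give

$$\mathbb E\|\psi\|^2\le\frac1{\Lambda\sigma^2}\int_{-2\epsilon}^{1+2\epsilon}\frac{2Q'(t)\,dt}{1+\kappa^{2(t-p)}}\le\frac{2Q(p)-2Q(-2\epsilon)+o(1)}{\Lambda\sigma^2}.$$

Thus $\mathcal E(\psi)\ge(Q(-2\epsilon)-o(1))/\Lambda$, where $Q(-2\epsilon)=2/(1+5\epsilon)$. Apply Lemma 4.4 and let $\epsilon\downarrow0$. ∎

For $n\ge3$ the price stays bounded. The classical weight $\omega=(n-2)/\|x\|^2$ [1, 12] has efficiency $(n-2)/n$, so Lemma 4.4 gives $R_n(\kappa)\le n/(n-2)$.

### 4.6 Slow Drift and the Decay Factor

**THEOREM 4.8.** *Fix $n$. As $\kappa\downarrow1$,*

$$(4/e)^{2/3}-o(1)\ \le\ \frac{R_n(\kappa)-1}{(\ln\kappa/n)^{2/3}}\ \le\ 3\cdot2^{-2/3}+o(1).$$

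*The upper bound is achieved by Algorithm 1 with exponentially decayed weights and decay factor $\gamma=1-(2n\ln^2\kappa)^{1/3}$.*

PROOF. **Lower bound.** Let $\mu$ be uniform on the two paths $w_{T-k+j}=\kappa^{\pm j}$, $0\le j\le k$. Let $f_\pm$ be their error densities, and put $\theta=k\Lambda$. Then $n\int w_T\,d\mu=n\cosh\theta$.

Since $\nabla_xf_\pm=-e^{\pm\theta}xf_\pm$, direct expansion and Cauchy–Schwarz give

$$n\cosh\theta-I(\mu)=2\sinh^2\theta\int\frac{\|x\|^2f_+f_-}{f_++f_-}\ \ge\ 2\sinh^2\theta\,\frac{\big(\int\|x\|^2\sqrt{f_+f_-}\big)^2}{\int\|x\|^2(f_++f_-)}.$$

Let $\Pi=\prod_{j=1}^k\cosh(j\Lambda)^{-n}$. The integral in the numerator equals $n\sqrt\Pi/\cosh\theta$, and the denominator equals $2n\cosh\theta$. By Lemma 4.1,

$$R_n(\kappa)-1\ \ge\ 1-\frac1{R_n(\kappa)}\ \ge\ \frac{\sinh^2\theta}{\cosh^4\theta}\,\Pi.$$

Take $k=\lceil(4/(n\Lambda^2))^{1/3}\rceil$. Then $\theta\sim(4\Lambda/n)^{1/3}\to0$. The inequality $\cosh t\le e^{t^2/2}$ gives $\Pi\ge e^{-2/3}-o(1)$, which proves the lower bound.

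**Upper bound.** Let $\nu=(2n\Lambda^2)^{-1/3}$, $\gamma=1-1/\nu$ and $k=\lceil\nu\ln\nu\rceil$. For $0\le j<k$, take $c_j\propto\gamma^j$ with $\sum_jc_j=1$. Use the weight

$$\omega=\frac n{\sum_jc_j\|e_{T-j}\|^2}.$$

This is the decayed weight of [9, Eq. (12)], truncated and with no prior. Put

$$U=\frac{w_T}\omega=\sum_jc_j\frac{w_T}{w_{T-j}}\chi_j,$$

where the $\chi_j$ are independent with law $\chi_n^2/n$. Completing the square in (2) gives

$$1-\mathcal E(\psi)=\sup\ \mathbb E\big[\chi_0(1-1/U)^2\big].$$

We have $k\Lambda\to0$, $\sum_jjc_j\sim\nu$ and $\sum_jc_j^2\sim1/(2\nu)$. So, uniformly over paths,

$$\mathbb E(U-1)^2\le(1+o(1))\Big(\nu^2\Lambda^2+\frac1{n\nu}\Big)=\big(3\cdot2^{-2/3}+o(1)\big)(\Lambda/n)^{2/3}.$$

For each fixed exponent $i$, the moment inequality for independent sums gives $\|U-1\|_{L^i}=O(\nu^{-1/2})$. Also $\|1/U\|_{L^i}=O(1)$, because $U$ dominates a constant multiple of the average of the first $\lfloor\nu\rfloor$ variables $\chi_j$.

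Let $U'=U-c_0\chi_0$, which is independent of $\chi_0$. Then

$$1-1/U=(U-1)-(U-1)^2/U=(U'-1)+O_{L^i}(1/\nu).$$

Hence $\mathbb E[\chi_0(1-1/U)^2]=\mathbb E(U-1)^2+O(\nu^{-3/2})$. The remainder is $o(\Lambda^{2/3})$, and Lemma 4.4 completes the proof. ∎

## 5. RELATED WORK

The evolving-source problem, the Gaussian error model and the decayed weight come from Li et al. [9]. They prove convergence for a stationary loss, treating the truths as known, and give no guarantee or lower bound under drift.

A bound on the drift per step was used for binary labels by Bonald and Combes [3]. Mazzetto et al. [11] adapt the window length to an unknown drift. Their bounds concern the estimated accuracies, and they yield the familiar cube-root dependence on the drift. The exponent $2/3$ in Theorem 4.8 reflects the same trade-off. What that theorem adds is a lower bound on the aggregation error of every algorithm, with nearly matching constants.

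Without a usable history, our task becomes mean estimation with unknown unequal variances, which goes back to Bartlett [1] and Neyman and Scott [12]. In one dimension, the gap to the oracle can be polynomial in the number of sources [4, 10]. Compton and Valiant [5] determine the subset-of-signals rate up to logarithms, and approach the oracle up to logarithms in two dimensions. Han, Shetty and Shkrob [7] give near-optimal one-dimensional bounds by empirical Bayes. The hiding of a few accurate sources in a noisy crowd, described in Section 2, comes from this literature.

These works treat a single batch of reports. Our results show that, on sufficiently balanced instances, bounded drift removes all dependence on the number of sources and on the range of their variances. We also find the remaining cost with its leading constant. To our knowledge, neither the order $\sqrt\kappa\ln\kappa$ nor a drift-dependent minimax ratio for this model was known.

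Several of our tools are classical. Pairing a score with a distribution of least Fisher information is Huber's method [8], studied for mixtures by Bickel and Collins [2]. The correction in Algorithm 1 is a one-step estimator [14]. Theorem 4.6 is a streaming form of the Kantorovich-type bound for approximate weights [13]. The logarithmic loss in the plane is analogous to the failure of Hardy's inequality in two dimensions. The two-step construction in Theorem 4.5 and the matching score (3) are the main new ingredients.

## 6. CONCLUSIONS

We determined the worst-case cost of evolving reliability for independent Gaussian sources, none of which dominates. Under slow drift, exponentially decayed weights followed by a one-step correction have excess error within a factor $1.47$ of the optimum. Under fast drift, weights computed from the past pay at least $\kappa^2/4$. The optimal price is then asymptotically $\sqrt\kappa\ln\kappa/\pi$ for one object and $\frac12\ln\kappa$ for two.

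The exact constant under slow drift remains open. So do the price for a fixed small number of sources and the cost of not knowing $\kappa$.
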